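\documentclass[journal, onecolumn, 11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\vC}{\mathbf{C}}
\newcommand{\vD}{\mathbf{D}}
\newcommand{\rgv}{R_{\rm GV}}
\newcommand{\rmr}{R_{\rm MR}}
\newcommand{\rw}{R_{\rm W}}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}

\title{Exceeding the Gilbert-Varshamov Bound for Sparse\\
Runlength-Limited and Sliding-Window Constraints}
\author{Claude}
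\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gilbert-Varshamov (GV) bound and its refinement by Marcus and Roth are the standard lower bounds on the rate of error-correcting codes in a constrained system. We show that they are not tight for sparse binary constraints. Fix $0<\Delta<1$. If $d$ and $k-d$ are large enough ($k=\infty$ is allowed), then there are $(d,k)$-runlength-limited codes of relative distance $2\Delta/(d+1)$ whose asymptotic rate exceeds both bounds by $\Omega(1/d)$. The analogous statement holds for sliding-window constraints that allow a fixed number of zeros in a sufficiently long window. No choice of graph presentation or of edge weights in the GV argument removes the gap. When $k-d\to\infty$ and $(k-d)\ln(k-d)=o(d)$, our codes attain the optimal rate up to $o(1/d)$.
\end{abstract}

\section{Introduction}

Runlength-limited (RLL) sequences keep the transitions on a recording medium apart \cite{MRS2001}. Sliding-window constrained codes (SWCC) guarantee a steady supply to a receiver that harvests energy from the signal \cite{Tandon2016,Immink2020}. In both applications the admissible words form a {\em constrained system} $\cS$. A code that must also correct errors is a subset of $\cS$ with large minimum Hamming distance, and we are interested in the best asymptotic rate of such codes.

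The standard lower bounds on this rate come from the Gilbert-Varshamov (GV) argument. Kolesnik and Krachkovsky \cite{Kolesnik1991} carried out the argument with the ball volume averaged over all centers (see also \cite{GuFuja1993}). Marcus and Roth \cite{MarcusRoth1992} did better by first restricting to words with prescribed statistics, and the result is called the {\em GV-MR bound}. Goyal and Kiah \cite{GoyalKiah2024} gave numerical procedures for both bounds and plotted them for runlength, sliding-window and subblock constraints. The GV-MR bound still serves as the benchmark in recent work \cite{Mishra2026}. For upper bounds, see \cite{AbdelGhaffar1991,Ytrehus1991,Rameshwar2023}.

Now that these curves can be drawn, one would like to know whether they are the true rates. Without a constraint, no binary codes are known to have a rate above the GV bound. Over large alphabets, algebraic geometry codes do \cite{TVZ1982}. Ericson and Zinoviev \cite{Ericson1987} transferred this gain to binary codes of small constant weight, by writing each symbol as the position of a single one in a fixed slot. Theirs is the closest earlier result. A subblock constraint comes with slots, but runlength and sliding-window constraints do not. For these systems, imposing slots wastes rate. Moreover, two typical words drift out of step, which keeps the balls small and works in favor of the GV bound. We know of no earlier codes that were shown to exceed the GV-MR bound for either family.

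In this paper, we show that such codes exist once the constraint is sparse enough. This covers the $(d,k)$-RLL constraints with $d$ and $k-d$ large, and the sliding-window constraints with a long window and a fixed number of zeros in it. How large the parameters must be depends on the relative distance, measured as a fraction of its useful range, and every fixed fraction is allowed. One explicit case is the $(d,d+255)$-RLL constraint with $d\ge 10^4$, at relative distance $0.8/(d+1)$. If $k-d\to\infty$ and $(k-d)\ln(k-d)=o(d)$, we also determine the optimal rate, with an error of smaller order than the amount by which the GV-MR bound misses it.

Our approach has two parts. First, we bound from above everything that the generating-function form of the GV argument can give. Two words may coincide on any subset of their ones, and the argument pays for all of these subsets. We sum over them exactly, as in the renewal analysis of pinning models \cite{Giacomin2007}. Second, we construct codes that avoid this cost. We let the ones drift inside a wide corridor, and we require their positions modulo $Q$ to lie in a coset of an algebraic geometry code over $\FF_Q$. Protecting positions modulo an integer by an algebraic code is an idea from peak-shift correction \cite{Hilden1991}, and averaging over cosets goes back to Bassalygo and Elias.

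The next section fixes the notation and states our results more precisely.

\section{Preliminaries}

All logarithms are natural, so rates and entropies are in nats. For a set $\cS$ of binary words, let $\cS_n$ be its words of length $n$. Let $A(n,t;\cS)$ be the largest size of a subset of $\cS_n$ with minimum Hamming distance at least $t$, and set
\[
R(\delta;\cS)\triangleq\limsup_{n\to\infty}\frac1n\ln A(n,\floor{\delta n};\cS).
\]
We treat two families together, by means of three parameters $r$, $L$ and $q$.
\begin{itemize}
\item In the {\em $(d,k)$-RLL} system, with $0\le d<k\le\infty$, every run of zeros has length at most $k$, and every run of zeros between two ones has length at least $d$. We call the ones {\em marks}, and we set $r=1$, $L=d+1$ and $q=k-d+1$.
\item In the {\em $(L,w)$-SWCC} system, with $0<w<L$, any $L$ consecutive bits include at least $w$ ones. We call the zeros {\em marks}, and we set $r=L-w$ and $q=\infty$.
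\end{itemize}
From now on, $\cS$ is one of these systems. In both cases, the positions $t_1<t_2<\cdots$ of the marks in a word of length at least $L$ satisfy
\begin{equation}\label{eq:slack}
0\le t_{i+r}-t_i-L\le q-1 .
\end{equation}
We call $t_{i+r}-t_i-L$ a {\em slack}. For the SWCC system, \eqref{eq:slack} is equivalent to the constraint.

A word of length $n$ has at most $r(n/L+1)$ marks, so the rate is zero for $\delta>2r/L$. We therefore write
\[
\delta=\frac{2r\Delta}{L},\qquad 0<\Delta<1,\qquad a\triangleq1-\Delta ,
\]
and we call $\rho\triangleq (L/r)R(\delta;\cS)$ the {\em normalized rate}.

\subsection{Review of the Gilbert-Varshamov Bound and Its Refinements}

Let $\cG$ be a primitive deterministic graph that presents $\cS$, and let $\Lambda(\cdot)$ denote the dominant eigenvalue. The matrix $\vC(x)$ is the adjacency matrix of $\cG$ in which an edge with label $b$ has weight $x^b$. The matrix $\vD(x,y)$ is the adjacency matrix of $\cG\times\cG$ in which a pair of edges with labels $b,b'$ has weight $x^{b+b'}y^{|b-b'|}$. In dual form, the bounds of \cite{Kolesnik1991,MarcusRoth1992} read as follows (see \cite[Sections II and IV]{GoyalKiah2024}):
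\begin{align*}
\rgv(\delta)&=\sup_{0<y\le1}\big\{2\ln\Lambda(\vC(1))+\delta\ln y-\ln\Lambda(\vD(1,y))\big\},\\
\rmr(\delta)&=\sup_{p}\big\{2S(p)-\widetilde T(p,\delta)\big\}.
\end{align*}
Here $p$ ranges over the attainable frequencies of ones, and
\begin{align*}
S(p)&=\inf_{x>0}\big\{-p\ln x+\ln\Lambda(\vC(x))\big\},\\
\widetilde T(p,\delta)&=\inf_{x>0,\ 0<y\le1}\big\{-2p\ln x-\delta\ln y+\ln\Lambda(\vD(x,y))\big\}.
\end{align*}

One may also use other presentations, subsystems of $\cS$, or statistics other than the weight. To deal with all of these at once, we allow arbitrary distributions, as in Gallager's expurgated bound \cite{Gallager1965}. For a distribution $\mu$ on $\cS_n$, let $\cE_\mu(y)\triangleq\EE\, y^{d_H(X,X')}$, where $X$ and $X'$ are independent with distribution $\mu$. The {\em weighted GV bound} is
\begin{equation}\label{eq:rw}
\rw(\delta)\triangleq\sup_{0<y\le1}\Big\{\delta\ln y-\liminf_{n\to\infty}\frac1n\ln\min_\mu\cE_\mu(y)\Big\},
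\end{equation}
and we write $\rho_{\rm W}\triangleq(L/r)\rw(\delta)$.

\begin{proposition}\label{prop:rw}
We have $\max\{\rgv(\delta),\rmr(\delta)\}\le\rw(\delta)\le R(\delta;\cS)$.
\end{proposition}

\begin{IEEEproof}
Choose a path of length $n$ in $\cG$ with probability proportional to its weight in $\vC(x)$, and let $\mu$ be the distribution of its label. Then $\frac1n\ln\cE_\mu(y)$ tends to $\ln\Lambda(\vD(x,y))-2\ln\Lambda(\vC(x))$. Hence
\[
2\ln\Lambda(\vC(x))+\delta\ln y-\ln\Lambda(\vD(x,y))\le\rw(\delta)\quad\text{for all } x>0,\ 0<y\le 1.
\]
Taking $x=1$ gives the claim for $\rgv$. Since $S(p)\le-p\ln x+\ln\Lambda(\vC(x))$ for every $x$, the claim for $\rmr$ follows too. Finally, the Motzkin-Straus theorem \cite{Motzkin1965} gives $1/A(n,t;\cS)\le\Pr[d_H(X,X')<t]\le y^{-t}\cE_\mu(y)$ for every $\mu$.
\end{IEEEproof}

The same proof applies to any graph whose words lie in $\cS$, with any positive weights on its edges. So a code that exceeds $\rw$ exceeds all of these versions of the GV bound.

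\subsection{Our Contributions}

Our results are expressed through the two functions
\begin{equation}\label{eq:g}
g(a)\triangleq\inf_{x>0}\big\{a\ln x-\ln(1-\ee^{-x})\big\},\qquad \ell(a)\triangleq g(1-a)+a\ln a .
\end{equation}
The appendix shows that $g(a)>0$ and $\ell(a)\le g(a)/2$ for $0<a<1$.

\begin{enumerate}[(A)]
\item In Section~\ref{sec:upper}, we prove a Singleton-type bound $\rho\le\sigma$, where $\sigma$ is given by a maximization in one variable. We also prove an upper bound on $\rho_{\rm W}$. Both hold for all parameters.
\item In Section~\ref{sec:codes}, we construct codes from algebraic curves. We verify that they exceed the weighted GV bound for the $(d,d+255)$-RLL system at $\Delta=0.4$, for every $d\ge10^4$.
\item In Section~\ref{sec:compare}, we fix $r$ and $\Delta$ and let $\min\{L,q\}\to\infty$. We prove that
\[
\rho_{\rm W}\le\sigma-g(a)+o(1)\qquad\text{and}\qquad\rho\ge\sigma-\ell(a)-o(1).
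\]
Thus, up to $o(1)$, our codes close at least half of the gap between the weighted GV bound and $\sigma$. If also $q\ln q=o(L)$, they close all of it, and $\rho=a\ln q+o(1)$.
\item In Section~\ref{sec:numerical}, we tabulate the gain and describe what remains open.
\end{enumerate}

\section{Bounding the Gilbert-Varshamov Bound from Above}\label{sec:upper}

Let $h(q,u)$ be the largest entropy of a random variable that takes values in $\{0,1,\ldots,q-1\}$ and has mean at most $u$. For $q=\infty$, all nonnegative integers are allowed. As a function of $u\ge0$, it is continuous, concave and nondecreasing, and it equals $\ln q$ for $u\ge(q-1)/2$. Define
\begin{equation}\label{eq:sigma}
\lambda(u)\triangleq\frac{L}{L+u},\qquad\sigma\triangleq\max_{u\ge0}\ \big(\lambda(u)-\Delta\big)\,h(q,u).
\end{equation}
The variable $u$ plays the role of the average slack. In this section we prove the following theorem.

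\begin{theorem}\label{thm:upper}
For every RLL or SWCC system and every $0<\Delta<1$, we have $\rho\le\sigma$ and
\begin{equation}\label{eq:ceiling}
\rho_{\rm W}\le\max_{u\ge0}\ \big(\lambda(u)-\Delta\big)\ln\Big(1+\ee^{\,h(q,u)-g(a)/a}\Big).
\end{equation}
\end{theorem}

The two bounds have the same shape. When $h(q,u)$ is large, the second one is smaller by about $g(a)/a$ inside the last factor. We follow one example through this section and the next.

\begin{example}\label{exa:one}
Consider the $(d,d+255)$-RLL system, for which $q=256$, and let $\Delta=0.4$. The infimum that defines $g(0.6)$ is attained at $x\approx0.9474$, and $g(0.6)\approx0.4582$. Hence $\ee^{-g(0.6)/0.6}<0.4662$. Since $\lambda(u)\le1$ and $h(q,u)\le\ln256$, we obtain for every $d$ that
\[
\rho_{\rm W}\le0.6\ln(1+256\times0.4662)<2.875 .
\]
\end{example}

Both parts of Theorem~\ref{thm:upper} rest on one entropy estimate. Let $X$ be a random word of $\cS_n$ with exactly $m\ge1$ marks, where $n\ge L$. Split the marks into at most $r$ {\em chains} $t_c,t_{c+r},t_{c+2r},\ldots$. List the chains one after another, and call the resulting positions $T_1,\ldots,T_m$. We identify the index set with $\ZZ_m$ and write $T_U=(T_i)_{i\in U}$. A nonempty set $U\subseteq\ZZ_m$ cuts $\ZZ_m$ into $|U|$ arcs $\{i,i+1,\ldots,i+j-1\}$, each of which starts at an element of $U$ and contains no other.

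\begin{lemma}\label{lem:entropy}
Let $u_{n,m}\triangleq r(n+L)/m-L$. Then $u_{n,m}\ge0$. If the arcs of $U$ have lengths $j_1,\ldots,j_{|U|}$, then
\[
\frac1m\sum_{b\in\ZZ_m}H(T_{U+b})\le r\ln n+\sum_{i=1}^{|U|}\ln j_i+|U|\,h(q,u_{n,m}).
\]
\end{lemma}

\begin{IEEEproof}
Set $V_i=0$ if $T_i$ is the last mark of its chain, and $V_i=T_{i+1}-T_i-L$ otherwise. By \eqref{eq:slack}, we have $0\le V_i\le q-1$. The slacks of a chain with $m'$ marks add up to at most $n-(m'-1)L$. Therefore $\bar u\triangleq\frac1m\sum_i\EE V_i$ satisfies $0\le\bar u\le u_{n,m}$.

For an arc of length $j$, let $F$ be the sum of the $V_i$ over the arc. Two consecutive marks of $T_U$ in the same chain differ by $jL+F$, where $j$ and $F$ belong to the arc that starts at the first of them. So $T_U$ is determined by the arc sums and by its first mark in each chain. These first marks have entropy at most $r\ln n$. Next, $F$ is determined by $F\bmod j$ and $\floor{F/j}$, and the latter is at most $q-1$. Hence
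\[
H(F)\le\ln j+h(q,\EE F/j).
\]
As an arc runs through its $m$ rotations, the average of $\EE F/j$ is $\bar u$. The lemma follows because $h(q,\cdot)$ is concave and nondecreasing.
\end{IEEEproof}

We shall pass to subsequences along which $m/n$ has a limit $\nu$. If $\nu>0$, then $u_{n,m}\to u\triangleq r/\nu-L\ge0$, and
\begin{equation}\label{eq:nu}
\nu=\frac rL\lambda(u),\qquad \nu-\frac\delta2=\frac rL\big(\lambda(u)-\Delta\big).
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
We first show that $\rho\le\sigma$, and we may assume that $\rho>0$. Take a sequence of codes whose rates tend to $R(\delta;\cS)$. At the cost of a factor $n+1$ in size, all words of a code have the same number $m$ of marks. Two codewords then share at most $m-\floor{\delta n}/2$ marks, so we may assume that $m/n\to\nu\ge\delta/2$.

Let $s$ be the least integer greater than $m-\floor{\delta n}/2$, let $U=\{1,\ldots,s\}$, and let $X$ be a uniformly chosen codeword. Every $T_{U+b}$ determines $X$. All arcs of $U$ but one have length one, so Lemma~\ref{lem:entropy} gives
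\[
H(X)\le r\ln n+\ln m+s\,h(q,u_{n,m}).
\]
We divide by $n$ and use \eqref{eq:nu} to obtain $\rho\le\sigma$.

We turn to \eqref{eq:ceiling}. Its right-hand side is positive, and $y=1$ contributes zero to \eqref{eq:rw}. So fix $0<y<1$ and put $Y=y^{-2}$. For each $n$, take a minimizing $\mu$ in \eqref{eq:rw}, and choose $m$ such that the words with $m$ marks have probability at least $1/(n+1)$. Pass to a subsequence that attains the lower limit in \eqref{eq:rw} and along which $m/n\to\nu$.

Let $X$ and $X'$ be independent samples from $\mu$, conditioned to have $m$ marks. Let $I$ be the number of indices $i$ with $T_i=T'_i$. Since $d_H(X,X')\le2(m-I)$, we have
\begin{equation}\label{eq:EY}
\delta\ln y-\frac1n\ln\cE_\mu(y)\le\Big(\frac mn-\frac\delta2\Big)\ln Y-\frac1n\ln\EE\, Y^I+o(1).
\end{equation}
If $\nu\le\delta/2$, the right-hand side is at most $o(1)$, because $Y^I\ge1$. So assume that $\nu>\delta/2$.

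A collision probability is at least the exponential of minus the entropy. Expanding $Y^I=(1+(Y-1))^I$ therefore gives
\[
\EE\, Y^I=\sum_{U\subseteq\ZZ_m}(Y-1)^{|U|}\Pr[T_U=T'_U]\ge\sum_{U\ne\emptyset}(Y-1)^{|U|}\,\frac1m\sum_{b\in\ZZ_m}\ee^{-H(T_{U+b})} .
\]
We apply the inequality of arithmetic and geometric means and then Lemma~\ref{lem:entropy}, and we keep only the sets $U$ that contain $1$. These sets correspond to the compositions of $m$. With $\theta_n\triangleq(Y-1)\ee^{-h(q,u_{n,m})}$, we obtain
\[
\EE\, Y^I\ge n^{-r}c_m(\theta_n),\qquad\text{where}\quad c_m(\theta)\triangleq\sum_{s\ge1}\ \sum_{\substack{j_1+\cdots+j_s=m\\ j_1,\ldots,j_s\ge1}}\ \prod_{i=1}^s\frac\theta{j_i}.
\]
For $z=1-\ee^{-1/\theta}$, the numbers $\theta z^j/j$ with $j\ge1$ form an aperiodic probability distribution with finite mean. The product $c_m(\theta)z^m$ is the probability that the associated renewal process visits $m$. By the renewal theorem it has a positive limit, and so
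\[
\lim_{m\to\infty}\frac1m\ln c_m(\theta)=-\ln(1-\ee^{-1/\theta}).
\]
Since $c_m(\theta)$ is increasing in $\theta$ and the limit is continuous, the same holds along $\theta_n\to\theta>0$.

Put $W=\ee^{h(q,u)}$ and $x=W/(Y-1)$, so that $\theta_n\to1/x$. The upper limit of \eqref{eq:EY} is then at most
\[
\Big(\nu-\frac\delta2\Big)\ln\Big(1+\frac Wx\Big)+\nu\ln(1-\ee^{-x}).
\]
As $\nu\le r/L$, we have $\nu\ge(\nu-\delta/2)/a$. By \eqref{eq:g}, we also have $(1-\ee^{-x})^{1/a}/x\le\ee^{-g(a)/a}$. So the last display is at most
\[
\Big(\nu-\frac\delta2\Big)\ln\Big[\Big(1+\frac Wx\Big)(1-\ee^{-x})^{1/a}\Big]\le\Big(\nu-\frac\delta2\Big)\ln\big(1+W\ee^{-g(a)/a}\big).
\]
Together with \eqref{eq:nu}, this proves \eqref{eq:ceiling}.
\end{IEEEproof}

\section{Constrained Codes from Algebraic Curves}\label{sec:codes}

Let $Q$ be the square of a prime power. There are curves over $\FF_Q$ whose numbers of rational points tend to infinity and are asymptotic to $\sqrt Q-1$ times their genera \cite{TVZ1982,Garcia1995}. Suppose that a curve of genus $\kappa$ has more than $m$ rational points. Then for each $1\le t\le m$, it yields a linear code of length $m$, minimum distance at least $t$ and redundancy at most $t-1+\kappa$ \cite[Chapter~2]{Stichtenoth2009}. Consequently, for infinitely many multiples $m$ of $r$ and all $1\le t\le m$, there is a linear code over $\FF_Q$ with length $m$, minimum distance at least $t$ and redundancy at most
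\begin{equation}\label{eq:tvz}
t+\frac{m}{\sqrt Q-1}+o(m).
\end{equation}

If we assigned each mark a fixed slot of width $Q$, the slack would range over $2Q-1$ values, and we could only take $Q\approx q/2$. The next procedure allows $Q$ to be as large as $q$. Throughout this section, $B\triangleq\floor{L/r}$.

\vspace{2mm}
\noindent{\bf Procedure 1 (Code construction)}.

\noindent{\sc Input}: An integer $N$, an alphabet size $Q\le q$, and a mean slack $0<u\le(Q-1)/2$

\noindent{\sc Output}: A code of length $n=\lceil N(L+u)\rceil+L$
\begin{enumerate}[(1)]
\item Call a sequence $(v_1,\ldots,v_N)\in\{0,\ldots,Q-1\}^N$ {\em confined} if $|v_1+\cdots+v_i-iu|<B/2$ for all $i\le N$.
\item For every choice of $r$ confined sequences $(v_{c,1},\ldots,v_{c,N})$, $0\le c<r$, form the word of length $n$ with marks at
\[
t_{c,i}=cB+iL+v_{c,1}+\cdots+v_{c,i}\qquad(0\le c<r,\ 1\le i\le N).
\]
If $q<\infty$, add further marks at spacing $L$ after the last one, until the word ends.
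\item Reduce the positions $t_{c,i}$ modulo $Q$. Using a fixed bijection between $\ZZ_Q$ and $\FF_Q$, regard the result as a vector in $\FF_Q^{rN}$, called the {\em residue vector} of the word.
\item Take a linear code of length $rN$ and minimum distance at least $\delta n/2$. Choose the coset that contains the most residue vectors, and output the corresponding words.
\end{enumerate}

\begin{theorem}\label{thm:codes}
Let $Q$ be the square of a prime power, with $Q\le q$ and $16Q\le B$. Put $\eta\triangleq-\ln(1-8Q^2/B^2)$. Then for all $u>0$ and $0<\Delta<1$,
\begin{equation}\label{eq:codes}
\rho\ge\lambda(u)\Big(h(Q,u)-\frac{\ln Q}{\sqrt Q-1}-\eta\Big)-\Delta\ln Q .
\end{equation}
\end{theorem}

Before the proof, we compare \eqref{eq:codes} with \eqref{eq:ceiling} in our example.

\begin{example}\label{exa:two}
Consider again the $(d,d+255)$-RLL system with $\Delta=0.4$, and assume that $d\ge10^4$. Take $Q=256$ and $u=127.5$. Then $h(Q,u)=\ln256$, $\eta<0.0053$ and $\lambda(u)>1/1.01275$. Theorem~\ref{thm:codes} gives
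\[
\rho\ge\frac{\frac{14}{15}\ln256-0.0053}{1.01275}-0.4\ln256>2.886 .
\]
By Example~\ref{exa:one} and Proposition~\ref{prop:rw}, at $\delta=0.8/(d+1)$ we have
\[
\max\{\rgv(\delta),\rmr(\delta)\}\le\rw(\delta)<\frac{2.875}{d+1}<\frac{2.886}{d+1}<R(\delta;\cS).
\]
\end{example}

To prove Theorem~\ref{thm:codes}, we first show that confinement costs little.

\begin{lemma}\label{lem:confined}
If $16Q\le B$ and $0<u\le(Q-1)/2$, then there are at least $\exp\big(N(h(Q,u)-\eta)-O(1)\big)$ confined sequences. The implied constant does not depend on $N$.
\end{lemma}

\begin{IEEEproof}
The entropy $h(Q,u)$ is attained by a distribution $P(v)=\ee^{-\beta v}/Z$ on $\{0,\ldots,Q-1\}$ that has mean $u$, where $\beta\ge0$. Thus $h(Q,u)=\beta u+\ln Z$. Draw $v_1,\ldots,v_N$ independently from $P$. Each confined sequence has probability at most $\ee^{\beta B/2-Nh(Q,u)}$. So it is enough to show that the random sequence is confined with probability at least $\ee^{-N\eta}$.

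Let $f(x)=(1-4x^2/B^2)^2$ for $|x|\le B/2$, and let $f(x)=0$ elsewhere. The step $\xi=v_1-u$ satisfies $\EE\xi=0$, $|\xi|\le Q$ and $\EE\xi^2\le Q^2/4$. We claim that
\begin{equation}\label{eq:test}
\EE f(x+\xi)\ge(1-8Q^2/B^2)f(x)\qquad\text{for all real }x.
\end{equation}
The function $f$ is convex on each of the two half-lines $|x|\ge B/(2\sqrt3)$. So Jensen's inequality proves the claim when $|x|\ge B/(2\sqrt3)+Q$. Otherwise $2|x|/B<1/\sqrt3+1/8<1/\sqrt2$, and hence $f(x)>1/4$. Since $f'$ is Lipschitz and $f''\ge-16/B^2$ almost everywhere, we get $\EE f(x+\xi)\ge f(x)-2Q^2/B^2$. This again gives \eqref{eq:test}.

Now let $M_i=f(v_1+\cdots+v_i-iu)$ if the first $i$ steps are confined, and let $M_i=0$ otherwise. Because $f(x)=0$ for $|x|\ge B/2$, inequality \eqref{eq:test} yields $\EE M_{i+1}\ge\ee^{-\eta}\,\EE M_i$. As $M_0=1$ and $f\le1$, the required probability is at least $\EE M_N\ge\ee^{-N\eta}$.
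\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:codes}]
We may assume that the right-hand side of \eqref{eq:codes} is positive. Then lowering $u$ to $(Q-1)/2$, if it is larger, only strengthens the claim. So assume that $u\le(Q-1)/2$. Positivity also forces $\Delta<\lambda(u)$, and therefore $\lceil\delta n/2\rceil\le rN$ for large $N$. We run Procedure~1 with the linear codes of \eqref{eq:tvz}, for $m=rN$ and $t=\lceil\delta n/2\rceil$.

First, we check the constraint. The mark $t_{c,i}$ lies in the open interval $J_{c,i}$ of length $B$ centered at $cB+i(L+u)$. Since $rB\le L$, these intervals are disjoint, they lie in $(0,n)$, and they occur in the lexicographic order of $(i,c)$. Hence the $r$-th mark after $t_{c,i}$ is $t_{c,i+1}$, and the slack between them is $v_{c,i+1}\le Q-1$. This proves \eqref{eq:slack} for these marks. For an RLL system with finite $k$, the added marks have slack zero, the first run of zeros has length $d+v_{0,1}\le k$, and the last run has length at most $d$. So all words lie in $\cS_n$.

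Next, we check the distance. With $t_{c,0}\triangleq cB$, we have $v_{c,i}\equiv t_{c,i}-t_{c,i-1}-L\pmod Q$. So different choices in Step~2 have different residue vectors. If two of these vectors lie in the same coset, they differ in at least $\delta n/2$ coordinates $(c,i)$. Each word has exactly one mark in each $J_{c,i}$, because any added marks lie beyond the last interval. Every differing coordinate therefore contributes two to the Hamming distance, and the minimum distance is at least $\delta n$.

Finally, by Lemma~\ref{lem:confined} and \eqref{eq:tvz}, the logarithm of the code size is at least
\[
m\big(h(Q,u)-\eta\big)-\Big(\frac{\delta n}2+\frac m{\sqrt Q-1}\Big)\ln Q-o(m).
\]
Since $m/n\to(r/L)\lambda(u)$ and $\delta/2=(r/L)\Delta$, we obtain \eqref{eq:codes}.
\end{IEEEproof}

\section{Comparing the Bounds for Sparse Constraints}\label{sec:compare}

In this section, $r$ and $\Delta$ are fixed, and all limits are taken as $\min\{L,q\}\to\infty$. No relation between $L$ and $q$ is assumed unless it is stated.

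\begin{theorem}\label{thm:main}
Fix $r\ge1$ and $0<\Delta<1$, and let $a=1-\Delta$. As $\min\{L,q\}\to\infty$, the following hold for the RLL and SWCC systems with these parameters.
\begin{enumerate}[(a)]
\item $\rho_{\rm W}\le\sigma-g(a)+o(1)$.
\item $\sigma-\ell(a)-o(1)\le\rho\le\sigma$.
\item If $q\ln q=o(L)$, then $\rho=a\ln q+o(1)$ and $\rho_{\rm W}\le a\ln q-g(a)+o(1)$.
\item If $q=\infty$, then $\sigma=a\ln(aL/\ln L)+o(1)$.
\end{enumerate}
\end{theorem}

We first record what this means for the two families. Parts (a) and (b), together with $\ell(a)\le g(a)/2$, give $\rho-\rho_{\rm W}\ge g(a)/2-o(1)$. Proposition~\ref{prop:rw} then yields the following corollary.

\begin{corollary}
Fix $0<\Delta<1$, and let $c=g(1-\Delta)/3>0$.
\begin{itemize}
\item There is an $N_0=N_0(\Delta)$ such that, if $d\ge N_0$ and $d+N_0\le k\le\infty$, then the $(d,k)$-RLL system satisfies
\[
R(\delta;\cS)\ge\max\{\rgv(\delta),\rmr(\delta)\}+\frac{c}{d+1}\qquad\text{at }\delta=\frac{2\Delta}{d+1}.
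\]
\item For each $r\ge1$ there is an $L_0=L_0(r,\Delta)$ such that, if $L\ge L_0$, then the $(L,L-r)$-SWCC system satisfies
\[
R(\delta;\cS)\ge\max\{\rgv(\delta),\rmr(\delta)\}+\frac{cr}{L}\qquad\text{at }\delta=\frac{2r\Delta}{L}.
\]
\end{itemize}
\end{corollary}

To prove Theorem~\ref{thm:main}, we need two lemmas. The first replaces $h$ by a continuous analogue. For $0<K\le\infty$, let $\varphi(K)$ be the largest differential entropy of a density on $[0,K)$ with mean at most one. Then $\varphi$ is nondecreasing, $\varphi(2)=\ln2$ and $\varphi(\infty)=1$. By scaling, $\varphi(K)-\ln K$ is the largest differential entropy on $[0,1)$ with mean at most $1/K$. Hence
\begin{equation}\label{eq:mono}
\ln K-\varphi(K)\ \text{ is nondecreasing in }K.
\end{equation}

\begin{lemma}\label{lem:phi}
For $u>0$, we have $\ln u+\varphi(q/u)\le h(q,u)\le\ln(u+\frac12)+\varphi(q/u)$. Moreover, there is a finite $K>2$, depending only on $\Delta$, such that
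\begin{equation}\label{eq:K}
a\big(1-\varphi(K)\big)+\Delta\big(\ln K-\varphi(K)\big)\le\ell(a).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Take a density on $[0,q)$ with mean at most $u$. The integer part of a sample has mean at most $u$, and its entropy is at least the differential entropy. This proves the lower bound. Conversely, adding an independent uniform variable on $[0,1)$ to an integer variable preserves the entropy and raises the mean by $1/2$. This proves the upper bound, since $\varphi$ is nondecreasing.

The infimum that defines $g(\Delta)$ is attained at the point $x$ where $x/(\ee^x-1)=\Delta$. Let $K=x/a$, and consider the density proportional to $\ee^{-at}$ on $[0,K)$. Its mean is $1/a-K/(\ee^x-1)=1$. The density is decreasing, so $K>2$. Its entropy is $a+\ln\big((1-\ee^{-x})/a\big)$. The left-hand side of \eqref{eq:K} equals $a-\varphi(K)+\Delta\ln K$, and it is therefore at most
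\[
-\ln(1-\ee^{-x})+\ln a+\Delta\ln(x/a)=g(\Delta)+a\ln a=\ell(a).
\]
\end{IEEEproof}

The second lemma locates the values of $u$ that matter.

\begin{lemma}\label{lem:locate}
Suppose that $u=u(L,q)\ge0$ satisfies $\lambda(u)\ge\Delta$ and
$\big(\lambda(u)-\Delta\big)\big(h(q,u)+1\big)\ge\sigma-O(1)$.
Then $u/L\to0$, $h(q,u)\to\infty$ and $u\to\infty$.
\end{lemma}

\begin{IEEEproof}
Let $M=\ln\min\{L,q\}$. The uniform distribution on $\{0,\ldots,\min\{q,\floor{L/\ln L}\}-1\}$ has mean $o(L)$ and entropy at least $(1-o(1))M$. Hence $\sigma\ge(a-o(1))M$.

On the other hand, $\lambda(u)\ge\Delta$ gives $u\le L/\Delta$. We have $h(q,u)\le\ln q$, and $h(q,u)\le\ln(u+\frac12)+1$ by Lemma~\ref{lem:phi}. So $h(q,u)\le M+O(1)$. Also $\lambda(u)-\Delta\le a$. The hypothesis now forces $\lambda(u)\to1$ and $h(q,u)/M\to1$, and the three conclusions follow.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
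(a) Let $u$ attain the maximum in \eqref{eq:ceiling}, and write $h=h(q,u)$. If this maximum is less than $\sigma-g(a)$, there is nothing to prove. Otherwise Lemma~\ref{lem:locate} applies, because $\ln(1+\ee^{h-g(a)/a})\le h+1$. Thus $\lambda(u)\to1$ and $h\to\infty$, and we have
\[
\rho_{\rm W}\le\big(\lambda(u)-\Delta\big)\Big(h-\frac{g(a)}a+o(1)\Big)\le\sigma-g(a)+o(1).
\]

(b) The upper bound is part of Theorem~\ref{thm:upper}. Let $u$ attain the maximum in \eqref{eq:sigma}. Since $h(q,\cdot)$ is constant beyond $(q-1)/2$, we have $K_0\triangleq q/u>2$. By Lemma~\ref{lem:locate}, $u\to\infty$ and $u/L\to0$. So Lemma~\ref{lem:phi} gives
\begin{equation}\label{eq:sigma2}
\sigma=\big(\lambda(u)-\Delta\big)\ln u+a\,\varphi(K_0)+o(1).
\end{equation}
Take $K$ from Lemma~\ref{lem:phi} and put $K_1=\min\{K,K_0\}$. Let $Q$ be the largest square of a prime that is at most $K_1u$. Then $Q\le q$, and $Q/(K_1u)\to1$ by the prime number theorem. In particular, $Q\to\infty$ and $Q/B\to0$. So Theorem~\ref{thm:codes} applies, and both $\eta$ and $\ln Q/(\sqrt Q-1)$ tend to zero. By Lemma~\ref{lem:phi} and \eqref{eq:mono}, we have $h(Q,u)\ge\ln u+\varphi(K_1)-o(1)$. Therefore
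\[
\rho\ge\big(\lambda(u)-\Delta\big)\ln u+\varphi(K_1)-\Delta\ln K_1-o(1).
\]
Subtracting this from \eqref{eq:sigma2}, we get
\[
\sigma-\rho\le a\big(\varphi(K_0)-\varphi(K_1)\big)+\Delta\big(\ln K_1-\varphi(K_1)\big)+o(1).
\]
The first term vanishes if $K_0\le K$, and it is at most $a(1-\varphi(K))$ in any case. The second term is at most $\Delta(\ln K-\varphi(K))$ by \eqref{eq:mono}. Now \eqref{eq:K} gives $\sigma-\rho\le\ell(a)+o(1)$.

(c) Clearly $\sigma\le a\ln q$, so both upper bounds follow from (a) and (b). For the lower bound, apply Theorem~\ref{thm:codes} with the largest square of a prime $Q\le q$ and with $u=(Q-1)/2$. Then $h(Q,u)=\ln Q=\ln q-o(1)$ and $(1-\lambda(u))\ln Q\le q\ln q/L\to0$. Hence $\rho\ge a\ln q-o(1)$.

(d) Put $v=1-\lambda(u)$. If $u\to\infty$ and $v\to0$, then Lemma~\ref{lem:phi} gives $h(\infty,u)=\ln(\ee Lv)+o(1)$, and so
\[
\big(\lambda(u)-\Delta\big)h(\infty,u)=a\ln(\ee Lv)-v\ln L+o(1).
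\]
By Lemma~\ref{lem:locate}, this applies to the maximizer in \eqref{eq:sigma}. It also applies to $v=a/\ln L$. At that point $a\ln(\ee Lv)-v\ln L$ takes its largest value, which is $a\ln(aL/\ln L)$.
\end{IEEEproof}

\section{Numerical Values}\label{sec:numerical}

The following table evaluates the constants in Theorem~\ref{thm:main}, in the limit of sparse constraints. The weighted GV bound falls short of $\sigma$ by at least $g(a)$. Our codes fall short of $\sigma$ by at most $\ell(a)$, and by nothing when $q\ln q=o(L)$. At each of the listed points, they close more than three quarters of the gap.

\begin{center}
\begin{tabular}{|l|ccccccc|}
\hline
$\Delta$ & 0.1 & 0.2 & 0.4 & 0.5 & 0.6 & 0.8 & 0.9\\
\hline
$g(1-\Delta)$ & 0.259 & 0.376 & 0.458 & 0.449 & 0.413 & 0.268 & 0.156\\
$\ell(1-\Delta)$ & 0.061 & 0.090 & 0.107 & 0.103 & 0.092 & 0.054 & 0.029\\
\hline
\end{tabular}
\end{center}

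\begin{remark}
Our construction needs a large alphabet $Q$. It gives no improvement for the small systems plotted in \cite{GoyalKiah2024}, such as the $(3,7)$-RLL and $(10,7)$-SWCC systems. The coset in Procedure~1 is found by averaging, and we do not give an efficient encoder. For $q=\infty$, we determine $\rho$ only to within $\ell(a)+o(1)$, and we do not know whether $\rho=\sigma-o(1)$ in that case.
\end{remark}

\appendices
\section{Comparing the Functions $g$ and $\ell$}

\begin{lemma}
For $0<a<1$, we have $g(a)>0$ and $\ell(a)\le g(a)/2$.
\end{lemma}

\begin{IEEEproof}
Write $\Delta=1-a$. From $\tanh(x/2)\le x/2$ we get $1-\ee^{-x}\le2x/(2+x)$. Hence
\begin{equation}\label{eq:glower}
g(a)\ge\min_{x>0}\big\{\ln(1+x/2)-\Delta\ln x\big\}=-\Delta\ln(2\Delta)-a\ln a .
\end{equation}

Suppose first that $a\le1/2$. As an infimum of affine functions, $g$ is concave on $[0,1]$. We have $g(0)=0$, and $g(1/2)\ge\frac12\ln2$ by \eqref{eq:glower}. So $g(a)\ge a\ln2>0$. Next, take $x=2a$ in the definition of $g(\Delta)$. Since $1-\ee^{-2a}=2\ee^{-a}\sinh a\ge2a\ee^{-a}$, we obtain
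\[
\ell(a)\le\ln\frac{2a}{1-\ee^{-2a}}-a\ln2\le a(1-\ln2)\le\frac{a\ln2}2\le\frac{g(a)}2 .
\]

Now suppose that $\Delta\le1/2$. Then \eqref{eq:glower} is positive. Take $x=1-\ln\Delta$ in the definition of $g(\Delta)$. We have $-\ln(1-\Delta/\ee)\le\Delta/(\ee-\Delta)<0.46\Delta$, and so
\[
\ell(a)\le a\ln a+\Delta\ln x+0.46\Delta,\qquad g(a)\ge\Delta(x-1-\ln2)-a\ln a .
\]
By concavity, $-a\ln a\ge\Delta\ln2$ in this range. Also $x/2-\ln x\ge1-\ln2$ for all $x>0$. Therefore
\[
\frac{g(a)}2-\ell(a)\ge\Delta\Big(1-\ln2-\frac{1+\ln2}2-0.46+\frac32\ln2\Big)=0.04\Delta>0 .
\]
\end{IEEEproof}

\end{document}
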